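# SFR: Sketched Federated Replay for Sequential Client Unlearning with Near-Optimal Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

A client that leaves a federation takes its data with it. To remove its contribution with a formal guarantee, current Federated Unlearning (FU) methods keep a record of every client, make the $M$ remaining clients upload full updates again, or trade one cost for the other. We show that both costs can be avoided at once. Sketched Federated Replay (SFR) reproduces, after each request and for arbitrary losses, the law of noisy FedAvg retrained from scratch. It never contacts a departed client and stores polylogarithmically many models per training round. In high dimension, with noise at the level of the sampling error, the remaining clients *together* send about one model per replayed round. This holds for strongly convex losses with enough local steps, and for one-shot FedAvg on any losses. Unlearning all clients one by one, in any order, then takes the communication of a single training, up to logarithmic factors. A lower bound shows that this is near-optimal at this storage. The saving is in bits, not in rounds.

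## 1 Introduction

Data protection laws let individuals withdraw their data, and with it their influence on trained models. Machine Unlearning (MU) asks for a model distributed as if the data had never been used, at a lower cost than retraining (Cao and Yang, 2015).

In Federated Learning (FL), the data stay with the clients and communication is a main bottleneck. With SIFU, Fraboni et al. (2024) set out what an FU method should offer. It should apply to FedAvg, cover non-convex losses, handle a sequence of requests, and need no data from the server or from the departing client. SIFU perturbs a stored checkpoint and retrains from it, so each request makes all $M$ remaining clients upload $d$-dimensional updates again.

The alternative is to store what each client contributed, and sharding interpolates between the two. For all these methods, server storage times communication per request is of order $Md^2$, even when the model is a plain average. This may look unavoidable, since a server that has not kept a client's vector can only recover it from all the others.

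However, unlearning does not require that vector. It requires one sample from a Gaussian centered at it, which is much cheaper to obtain. From this observation we build **Sketched Federated Replay (SFR)**, which lowers the product from $Md^2$ to $\tilde O(d^2)$. Its certificate uses no convexity, smoothness or sensitivity bound. The sensitivity of training, which SIFU must bound in advance, only affects the number of bits sent.

Section 2 gives the setting and reviews earlier work. Section 3 treats a single aggregation. Section 4 presents SFR, with its guarantee (Theorem 2), its cost (Theorem 3), and a one-shot variant involving about $\sqrt M$ clients per request (Theorem 4). Section 5 gives the lower bound (Theorem 5).

## 2 Background and Related Work

### 2.1 Machine Unlearning

Let $I_0=\{1,\dots,M\}$ be the clients. Distinct clients $c_1,\dots,c_U$ leave one at a time, with $U\le M/2$, and $I_t=I_0\setminus\{c_1,\dots,c_t\}$. The sequence is arbitrary, fixed in advance, and revealed online. We write $\mathcal M(I;\xi)$ for the model trained on clients $I$ with standard Gaussian noise $\xi$.

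**Definition 1.** A protocol is *$\delta$-exact* if there are standard Gaussian vectors $\xi_0,\dots,\xi_U$, whose joint law depends neither on the data nor on the requests, such that the sequence of released models is within total variation $\delta$ of $(\mathcal M(I_t;\xi_t))_{0\le t\le U}$.

Each release then satisfies $(\epsilon,\delta)$-unlearning with $\epsilon=0$. Moreover, all releases from time $t$ on can be simulated jointly from the data of $I_t$. Kuang and Xia (2026) also certify whole sequences against retraining with correlated noise.

**MU through model correction.** Newton steps (Guo et al., 2020; Sekhari et al., 2021; Kuang and Xia, 2026) use derivatives of the deleted data.

**MU through fine-tuning or roll-back.** Further gradient steps, combined with noise, mask the deleted data (Neel et al., 2021; Mu and Klabjan, 2024). Each step involves all remaining data.

**MU through coupling.** If training is stable in total variation, the old run can usually be kept (Ullah et al., 2021; Ullah and Arora, 2023). This requires heavy subsampling, or noise whose norm grows as $\sqrt d$.

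### 2.2 Federated Optimization and FedAvg

In round $n$ of FedAvg (McMahan et al., 2017), client $i$ performs $K$ local steps from the global model $\theta$ and returns the displacement $\omega_i^n(\theta)$. For local SGD we condition on the clients' seeds, so these maps are deterministic. Our learner $\mathcal M(I;\xi)$ starts from a public $\theta^0$ and runs

$$\theta^{n+1}=\Pi\Big(\theta^n+\frac1{|I|}\sum_{i\in I}\omega_i^n(\theta^n)+\sigma\xi^n\Big),\qquad 0\le n<N. \tag{1}$$

The map $\Pi$ rounds each coordinate to the nearest multiple of $h=\sigma^2/D$, and then projects on a centered ball $\Theta\ni\theta^0$ of diameter $D$. We assume that, for all $i,j,n$ and $\theta\in\Theta$,

$$\|\omega_i^n(\theta)-\omega_j^n(\theta)\|\le G,\qquad \|\omega_i^n(\theta)\|\le R, \tag{2}$$

where $\sigma\le G\le R$ and $\sigma\le D$. The notation $\tilde O$ hides factors polylogarithmic in $M,N,d,1/\delta,R/\sigma$ and $D/\sigma$.

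Our reference noise level is

$$\sigma^*=G/\sqrt{Md}.$$

The noise then has norm about $G/\sqrt M$, the sampling error of an average over $M$ clients. Client-level differential privacy would require $\sigma$ of order at least $G/M$, which is $\sqrt{d/M}$ times larger.

**Cost model.** Every message, uploaded or broadcast, is counted once. Storage is the number of bits the server keeps between requests. Remaining clients always answer, and keep nothing but their data and seeds between requests. A departed client sends nothing. The server and the clients share a free random string, which is not published with the models.

### 2.3 Federated Unlearning

SIFU certifies its roll-back through a sensitivity bound that grows exponentially for non-convex losses. FedEraser (Liu et al., 2021) stores the clients' past updates, and Lang et al. (2025) compress them, in both cases without a certificate. Tao et al. (2024) and Yin et al. (2026) obtain exact FU by coupling.

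Table 1 specializes these approaches to the simplest instance, a single average with $\sigma=\sigma^*$ and $d\ge M$. At this noise level, roll-back and coupling must recompute the average with constant probability in the worst case.

**Table 1.** Costs without access to the departed client, up to logarithmic factors.

| Approach | Server storage | Bits per request |
|---|---|---|
| Retraining, fine-tuning, roll-back | at least $d$ | $Md$ |
| Coupling | at least $d$ | $Md$ |
| Per-client records | $Md$ | $0$ |
| $S$ shards (Bourtoule et al., 2021) | $Sd$ | $Md/S$ |
| **SFR** | $d$ | $d$ |

SFR borrows several tools:

- Noise is produced by rejection sampling, as in channel simulation (Harsha et al., 2010; Bassily and Smith, 2015; Feldman and Talwar, 2021). Hegazy et al. (2024) use compression with exactly Gaussian error in FL.
- Time is split into dyadic intervals, as in continual observation (Dwork et al., 2010; Chan et al., 2011) and in difference estimators (Woodruff and Zhou, 2021).
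- Clients encode differences of updates, as in Mishchenko et al. (2019).

The new difficulty is that the vectors to be removed are held by nobody, and may all point in the same direction.

## 3 Unlearning from a Single Aggregation

In this section, each of at most $M$ clients holds a fixed vector $x_i$ with $\|x_i\|\le G$. The server wants Gaussian estimates of the sums $v_{a,b}=\sum_{a<t\le b}x_{c_t}$. We set $J=\lfloor\log_2M\rfloor+1$, and $L\ge2$ is an integer controlling failure probabilities.

### 3.1 From Linear Measurements to Gaussian Noise

Given $\rho\ge0$ and $\tau>0$, let

$$m=\max\{1,\lceil 8L\rho^2/\tau^2\rceil\},\qquad \lambda=1/(\tau\sqrt m),\qquad k=8(m+4L).$$

The procedure $\mathrm{Sample}(v,\rho,\tau)$ draws $p_1,\dots,p_k\sim\mathcal N(0,\mathbf I)$ and $\chi_1,\dots,\chi_k$ uniform on $[0,1]$ from the shared string. It accepts index $j$ if

$$\chi_j\le\exp(\lambda\langle p_j,v\rangle-1).$$

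It returns the sum of the first $m$ accepted $p_j$ divided by $m\lambda$, or $0$ if fewer are accepted.

**Lemma 1.** *If $\|v\|\le\rho$, the output is within total variation $ke^{-L}$ of $\mathcal N(v,\tau^2\mathbf I)$.*

*Proof.* See Appendix A. ∎

The number of measurements, $k=O(L(1+\rho^2/\tau^2))$, does not depend on $d$. A client that holds $v$ only sends $m$ and the $k$ acceptance bits. Since the measurements are linear, nobody needs to hold $v$: for $v=v_{a,b}$, the server sums $\langle p_j,x_i\rangle$ over the clients present at time $a$, does so again at time $b$, and subtracts.

In either use, if $k>d$, the clients send their vectors in full and the server draws the Gaussian itself. A call therefore errs by at most $de^{-L}$.

### 3.2 Keeping the Departed Sum Small

Estimating each departure separately would accumulate too much noise. We instead estimate $v_{a,b}$ on *dyadic* intervals $(a,b]$, where $b-a$ is a power of two dividing $a$. The cost per departure is the same at every scale if $\|v_{a,b}\|^2=O(G^2(b-a))$. This fails when similar clients leave together, as the squared norm can reach $G^2(b-a)^2$.

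The server therefore keeps a predictor $u$ of the departed sum, samples around the residual, and adds $u$ back. The law of the result does not depend on $u$. A departure can increase the residual substantially only if the client's vector is aligned with it, and such a client can be detected *while it is still present*. Adding its vector to $u$ shrinks the residual, so the perceptron argument (Novikoff, 1962) limits the number of these uploads.

### 3.3 The Tracker

**Algorithm 1: Tracker** (lifetime $\ell$, a power of two; noise $\tau$)

At each time $t=0,\dots,\ell$, after the $t$-th departure, process the dyadic intervals $(a,b]\subseteq(0,\ell]$ in this order.

1. *Close* those with $b=t$. Collect the measurements again and set
$$Z_{a,b}=u_{a,b}+\mathrm{Sample}\big(v_{a,b}-u_{a,b},\,3G\sqrt{b-a},\,\tau\big).$$
2. *Correct* those with $a<t<b$. Let $Z_{a,t}$ be the sum of the estimates over the binary decomposition of $(a,t]$, which has at most $J$ parts. While the interval has had fewer than $9(b-a)$ uploads, repeat:
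   - Broadcast $Z_{a,t}-u_{a,b}$, and draw $\gamma$ uniformly in $[2G^2,3G^2]$.
   - Each present client reports whether $\langle Z_{a,t}-u_{a,b},x_i\rangle>\gamma$.
   - If none does, stop. Otherwise the first such client uploads $x_i$, which is added to $u_{a,b}$.
3. *Open* those with $a=t$. Set $u_{a,b}=0$, take fresh $p_j$, and store the sums of $\langle p_j,x_i\rangle$ over the present clients.

**Theorem 1.** *Let $\ell\le M/2$ and $\tau^2\le G^2/(2JL)$. For every sequence of departures, the errors $Z_{a,b}-v_{a,b}$ on dyadic intervals are jointly within total variation $2\ell(d+JM)e^{-L}$ of independent $\mathcal N(0,\tau^2\mathbf I)$ vectors. The tracker stores $O(Jd)$ numbers and communicates $O\big(J\ell\,(d+LMG^2/\tau^2)\big)$ numbers in total.*

*Proof.* See Appendix B. ∎

## 4 Sequential FU with SFR

### 4.1 The Protocol

With several rounds, a departure also moves the models at which the remaining clients compute their updates. Let $\theta_t^n$ be the round-$n$ model after $t$ requests, and let $Y_t^n=\sum_{i\in I_t}\omega_i^n(\theta_t^n)$.

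Let $\ell(t)$ be the largest power of two dividing $t$, and let $a=a(t)=t-\ell(t)$. Then

$$Y_t^n=Y_a^n-\sum_{c\in I_a\setminus I_t}\omega_c^n(\theta_a^n)+\sum_{i\in I_t}z_{t,i}^n,\qquad z_{t,i}^n=\omega_i^n(\theta_t^n)-\omega_i^n(\theta_a^n). \tag{3}$$

A tracker opened at time $a$ estimates the first sum, and the remaining clients encode the second. We use the noise levels

$$\tau_1^2=\min\Big\{\frac{M^2\sigma^2}{16J},\frac{G^2}{2JL}\Big\},\qquad \tau_2^2=\frac{M\sigma^2}{16J}.$$

Define $V_0=0$ and $V_t=V_{a(t)}+\tau_1^2+(M-t)\tau_2^2$. This recursion has depth at most $J$, so $V_t\le M^2\sigma^2/8$. Hence

$$\sigma_t^2:=\sigma^2-V_t/(M-t)^2\ge\sigma^2/2.$$

**Algorithm 2: SFR**

*Learning.* Run (1) on $I_0$ with full uploads, set $\hat Y_0^n=Y_0^n$, and go to step 3 with $t=0$.

*Unlearning request $t$,* with $a=a(t)$:

1. Advance every open tracker by one time step. The server first broadcasts the model and offset that define its vectors.
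2. Set $\theta_t^0=\theta^0$. For $n=0,\dots,N-1$:
   - Broadcast $\theta_t^n$ and $\theta_a^n$. Each $i\in I_t$ transmits $\hat z_i=\mathrm{Sample}(z_{t,i}^n,\|z_{t,i}^n\|,\tau_2)$ through its acceptance bits.
   - Let $Z$ be the estimate of tracker $(a,n)$ for its first $\ell(t)$ departures. With a fresh $\zeta_t^n\sim\mathcal N(0,\mathbf I)$, set
$$\hat Y_t^n=\hat Y_a^n-\ell(t)\,w_a^n-Z+\sum_{i\in I_t}\hat z_i,\qquad \theta_t^{n+1}=\Pi\Big(\theta_t^n+\frac{\hat Y_t^n}{M-t}+\sigma_t\zeta_t^n\Big).$$
3. Release $\theta_t^N$. If $t<U$ is even, do the following for each $n$:
   - Take one present client's update at $\theta_t^n$ as the offset $w_t^n$.
   - Open tracker $(t,n)$ on $x_i=\omega_i^n(\theta_t^n)-w_t^n$, with noise $\tau_1$. Its lifetime is $\ell(t)/2$, or the largest power of two not exceeding $U$ if $t=0$.
   - Keep $\theta_t^n$, $w_t^n$ and $\hat Y_t^n$ until this tracker expires.

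The cost depends on how much the updates actually change, measured by

$$\Phi_t^n=\frac1{|I_t|}\sum_{i\in I_t}\|z_{t,i}^n\|^2.$$

**Theorem 2.** *Assume only (2). With a suitable $L=O(\log(MNd/\delta))$, SFR is $\delta$-exact and stores $\tilde O(Nd)$ bits. The $U$ requests take*

$$\tilde O\Big(UN\Big(d+M+\frac{G^2}{M\sigma^2}\Big)+\sum_{t=1}^U\sum_{n=0}^{N-1}\min\Big\{Md,\frac{\Phi_t^n}{\sigma^2}\Big\}\Big)$$

*bits of communication in total.*

*Proof.* See Appendix C. ∎

### 4.2 From Model Sensitivity to Communication

Suppose that the local steps are gradient steps of size $\eta$ on $\beta$-smooth losses. As in SIFU, let $B$ bound the Lipschitz constant of one step. One can take $B=1+\eta\beta$ in general, and $B=1-\eta\mu$ for $\mu$-strongly convex losses with $\eta\le1/\beta$. Let $\Lambda=\sum_{j=0}^{N-1}B^{Kj}$.

**Theorem 3.** *The expected communication of SFR, averaged over the requests, is*

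1. $\tilde O\big(NM+N\Lambda^2\big(d+\frac{G^2}{M\sigma^2}\big)\big)$ *for smooth losses;*
2. $\tilde O\big(NM+NK\big(d+\frac{G(G+D)}{M\sigma^2}\big)\big)$ *for smooth convex losses with $\eta\le1/\beta$;*
3. $\tilde O\big(M+d+\frac{G^2}{M\sigma^2}\big)$ *for $N=1$, with any losses and any local training.*

*Proof.* See Appendix D. ∎

Take $\sigma=\sigma^*$ and $d\ge M$. For strongly convex losses with $\eta=1/\beta$ and $K\ge\beta/\mu$, we have $\Lambda\le2$. A request then costs $\tilde O(Nd)$ bits, against $MNd$ numbers for rerunning FedAvg. The same holds in case 3, and in case 2 when $K$ and $D/G$ are bounded.

To go beyond $M/2$ requests, retrain and restart whenever the population halves. In these cases, each of the $O(\log M)$ phases costs $\tilde O(MNd)$ bits. Unlearning every client in turn therefore costs one training, up to logarithmic factors.

### 4.3 Involving Fewer Clients

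In SFR, every remaining client computes, although it sends little. For one-shot FedAvg we can instead reduce the number of clients involved. This also saves local computation and point-to-point downloads. An *activation* is one local training together with an exchange of $\tilde O(d)$ bits.

**Theorem 4.** *Let $N=1$, $\sigma=\sigma^*$, $d\ge M$ and $1\le S\le M$. There is a $\delta$-exact protocol with storage $\tilde O(Sd)$ and $O(\sqrt{M/S})$ activations per request on average.*

*Proof.* See Appendix E. ∎

At the same storage, sharding needs $M/S$ activations.

## 5 Optimality of SFR

The lower bound uses accuracy alone, so it applies to every learner and every notion of unlearning. Training may communicate without limit, and clients may read all messages of the current request. As usual, the next speaker is determined by the previous messages and the shared string.

Consider the losses $f_i(\theta)=\frac12\|\theta-x_i\|^2$, where each $x_i$ lies in the centered cube of diameter $G$. Let $\bar x_t$ be the minimizer for the clients $I_t$, and let $U=\lfloor M/2\rfloor$.

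**Theorem 5.** *Suppose that a protocol stores at most $s$ bits. Suppose also that, for all data and request sequences, its releases satisfy $\mathbb E\|\theta_t-\bar x_t\|^2\le\alpha^2$, where $\alpha>0$. Let*

$$k=\lceil(s+3)/d\rceil+1,\qquad \ell=\lceil512\pi e^2M^2\alpha^2/G^2\rceil.$$

*If $k\ell\le M/2$, then for some data and request sequence the expected number of uploaded bits per request is at least*

$$\frac{Md}{16k\ell}=\Omega\Big(\frac d{s+d}\,\min\Big\{Md,\frac{dG^2}{M\alpha^2}\Big\}\Big).$$

*Proof.* See Appendix F. ∎

On these losses, with $\eta=K=1$ and $D=G$, a $\delta$-exact protocol with outputs in $\Theta$ and $\delta\le\sigma^2d/G^2$ has mean squared error at most $4\sigma^2d$.

Consider now problems with $\Lambda=O(1)$, on which logarithmically many rounds bring FedAvg to its noise level. Take $N=\tilde O(1)$, $d\ge M$, and storage $\tilde O(d)$. For every $\sigma$ smaller than $\sigma^*$ by at least a suitable polylogarithmic factor, Theorems 3 and 5 give the optimal cost per request:

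$$\tilde\Theta\big(\min\{Md,\;G^2/(M\sigma^2)\}\big)\ \text{bits}.$$

Retraining attains the first term, and SFR attains the second. Since the lower bound never uses forgetting, certified unlearning takes no more communication than keeping the model accurate, up to logarithmic factors.

## 6 Conclusions

Certified sequential FU needs neither per-client storage nor full uploads, even when departed clients are unreachable and leave in the worst order. SFR reproduces noisy retraining for arbitrary losses, and its communication is near-optimal in the contractive regime.

The results have the following limits.

- SFR does not reduce the number of rounds, the local computation, or what each client receives by broadcast.
- For unstable non-convex training over many rounds, the certificate holds but the cost can reach that of retraining.
- The guarantee covers the released models under non-adaptive requests. Like SIFU's checkpoints, the server's memory is not erased.
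- The lower bound weakens as storage grows, and we do not know the optimal cost for storage far above $d$.

## A Gaussian Sampling, Proof of Lemma 1

Let $\varphi$ be the standard Gaussian density and let $\kappa=\lambda\|v\|$, so that $\kappa^2\le1/(8L)$. The event that a row equals $p$ and is accepted has density

$$\varphi(p)\min\{1,e^{\lambda\langle p,v\rangle-1}\}=e^{\kappa^2/2-1}\,\varphi(p-\lambda v)\,\min\{1,e^{1-\lambda\langle p,v\rangle}\}.$$

Under $\mathcal N(\lambda v,\mathbf I)$, the variable $\lambda\langle p,v\rangle$ has law $\mathcal N(\kappa^2,\kappa^2)$. It exceeds $1$ with probability at most $e^{-1/(8\kappa^2)}\le e^{-L}$. So the last factor is at most $1$, and equals $1$ with probability at least $1-e^{-L}$ under that law.

It follows that an accepted row is within total variation $e^{-L}$ of $\mathcal N(\lambda v,\mathbf I)$. It also follows that the acceptance probability is at least $e^{-1}(1-e^{-L})\ge1/4$.

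Extend the rows to an infinite sequence, so that the accepted ones are i.i.d. Among the first $k$ rows, the expected number of acceptances is at least $2(m+4L)$. By Chernoff's bound, fewer than $m$ occur with probability at most $e^{-L}$.

Finally, a sum of $m$ independent $\mathcal N(\lambda v,\mathbf I)$ vectors divided by $m\lambda$ has law $\mathcal N(v,\tau^2\mathbf I)$. The total error is at most $(m+1)e^{-L}\le ke^{-L}$. ∎

## B The Tracker, Proof of Theorem 1

### B.1 An ideal run

Consider the run in which step 1 sets $Z_{a,b}=v_{a,b}+\tau\xi_{a,b}$, with independent standard Gaussians $\xi_{a,b}$. Each $\langle Z_{a,t}-v_{a,t},x_i\rangle$ is then a centered Gaussian of variance at most $J\tau^2G^2\le G^4/(2L)$. There are at most $\ell JM$ such quantities. Except with probability $2\ell JMe^{-L}$, they all satisfy

$$|\langle Z_{a,t}-v_{a,t},x_i\rangle|\le G^2. \tag{4}$$

Assume (4) and fix $(a,b]$. Let $r=v_{a,t}-u_{a,b}$, and let $q$ count the uploads made so far for this interval. We show by induction that

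$$\|r\|^2+qG^2\le9G^2(t-a), \tag{5}$$

and that $\langle r,x_i\rangle\le4G^2$ for every present client at the end of each time $t<b$. Both hold at $t=a$, where $r=0$.

- When client $c$ departs, $\|r\|^2$ grows by $2\langle r,x_c\rangle+\|x_c\|^2\le9G^2$. This preserves (5).
- When client $i$ uploads, (4) and $\gamma\ge2G^2$ give $\langle r,x_i\rangle\ge G^2$. Hence $\|r-x_i\|^2\le\|r\|^2-G^2$, which also preserves (5).
- For $t<b$, (5) gives $q<9(b-a)$, so the loop can only stop on a negative test. Then (4) and $\gamma\le3G^2$ give $\langle r,x_i\rangle\le4G^2$ for all present clients.

In particular, $\|v_{a,b}-u_{a,b}\|\le3G\sqrt{b-a}$ when the interval closes.

### B.2 Coupling with the real run

Until an interval closes, its variables $p_j,\chi_j$ affect only its own stored measurements. They are therefore independent of the earlier estimates and thresholds, which determine $u_{a,b}$.

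Suppose that the two runs have agreed so far and that the norm bound holds. Lemma 1 then couples their next estimates, except with probability $de^{-L}$. There are fewer than $2\ell$ intervals. The runs differ only if one of these couplings fails or the ideal run violates (4), which gives the stated distance.

### B.3 Cost

Since $\tau\le G$, an interval of length $b-a$ uses $O(L(b-a)G^2/\tau^2)$ measurements per client. It has at most $10(b-a)$ tests, each costing $O(d+M)$ numbers. The lengths of all intervals sum to at most $J\ell$, which gives the communication bound.

At most $J$ intervals are open at any time, and each holds a predictor and at most $d$ sums. The only closed estimates still needed are those in the binary decomposition of $(0,t]$. The storage is thus $O(Jd)$ numbers. ∎

## C Certification of SFR, Proof of Theorem 2

Each power $2^j\le U$ divides at most $U/2^j$ of the integers $1,\dots,U$. Hence

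$$\sum_{t\le U}\ell(t)\le UJ,\qquad\sum_{t\le U}\ell(t)^2\le2U^2\le UM. \tag{6}$$

For each $n$, the lifetimes of the trackers therefore sum to $O(UJ)$. If $a=a(t)>0$, then $\ell(t)\le\ell(a)/2$, so tracker $(a,n)$ exists and lasts until time $t$. This also holds for $a=0$. By (2), the tracker's vectors have norm at most $G$.

### C.1 Law of the releases

We first work in exact arithmetic. Call a *module* either a tracker or one client's call to Sample. Each module has its own randomness. Since the requests are fixed, its outputs depend only on this randomness and on its input vectors. These inputs depend only on modules started earlier and on the server's draws.

We can thus replace the modules one at a time by ideal ones, with exactly Gaussian and independent errors, and add up the distances. By Lemma 1 and Theorem 1, the total is $O(NU(Md+Jd+J^2M)e^{-L})$. We choose $L$ so that this is at most $\delta/(2M)$.

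In the ideal run, let $E_t^n=\hat Y_t^n-Y_t^n$. Then $E_0^n=0$, and by (3), $E_t^n-E_{a(t)}^n$ is the sum of $M-t$ client errors minus one tracker error. These errors are distinct for distinct pairs $(t,n)$. Hence $E_t^n\sim\mathcal N(0,V_t\mathbf I)$. Let $\zeta_0^n$ be the training noise, and define

$$\xi_t^n=\frac1\sigma\Big(\frac{E_t^n}{M-t}+\sigma_t\zeta_t^n\Big).$$

Each $\xi_t^n$ is standard Gaussian. The families $(\xi_t^n)_t$ are independent across $n$, and their law depends neither on the data nor on the requests. Step 2 is exactly recursion (1) on $I_t$ with noise $\xi_t^n$, as Definition 1 requires.

### C.2 Cost

By Theorem 1, (6) and the choice of $\tau_1$, the trackers communicate $\tilde O(UN(d+M+G^2/(M\sigma^2)))$ numbers.

If tracker $(a,n)$ is open at time $t$, then $a$ is obtained from $t$ by clearing low-order bits. So $O(J)$ trackers are open for each $n$. This bounds the storage by $\tilde O(Nd)$ numbers, and the exchange of models and offsets by $\tilde O(UNd)$.

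In step 2, client $i$ sends $\tilde O(1+\min\{d,\|z_{t,i}^n\|^2/(M\sigma^2)\})$ numbers. The sum over $i$ is $\tilde O(M+\min\{Md,\Phi_t^n/\sigma^2\})$.

### C.3 Finite precision

Work in units of $\sigma$, and let "polynomial" refer to $M,N,d,1/\delta,R$ and $D$. Encode each global model exactly, by the integer vector that precedes the projection in $\Pi$. Round every other stored or transmitted real to a multiple of $2^{-b}$, and clip it to a sufficiently large polynomial range.

Run the exact and rounded protocols with the same randomness. Except with probability $\delta/(4M)$, all Gaussian draws are polynomially bounded, and we assume this.

While the discrete decisions of the two runs agree, their models agree, and so do the local updates. Every other number is a linear combination of these updates and of the Gaussian draws, with polynomially bounded coefficients, or an inner product of such combinations. It is therefore not clipped, and it differs between the runs by at most $\mathrm{poly}\cdot2^{-b}$.

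A client's choice of $m$ depends only on its local updates, so it is the same in both runs. There are polynomially many other decisions: acceptances, tests, and coordinate roundings in $\Pi$. Each compares a computed number with an independent variable of polynomially bounded density, namely $\chi_j$, $\gamma$, or a coordinate of $\sigma_t\zeta_t^n$ modulo $h$.

The probability that some decision differs is thus $\mathrm{poly}\cdot2^{-b}$. For logarithmic $b$, it is at most $\delta/(4M)$. Each number then takes $\tilde O(1)$ bits, and all trajectories equal the ideal ones except with probability $\delta/M$. ∎

## D Communication Bounds, Proof of Theorem 3

If $N=1$, all updates are computed at $\theta^0$, so $\Phi_t^0=0$. This gives case 3.

For the other cases we may work in the ideal run. Indeed, the event on which the runs differ adds only $\tilde O(UNd)$ to the expectation of the bound in Theorem 2.

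Fix $t$, and write $a=a(t)$, $\ell=\ell(t)$, $e^n=\theta_t^n-\theta_a^n$ and $A_i(\theta)=\theta+\omega_i(\theta)$. At any point of $\Theta$, the averages of the $A_i$ over $I_t$ and over $I_a$ differ by at most $\ell G/(M-a)\le2\ell G/M$. Since projection is nonexpansive,

$$\|e^{n+1}\|\le\|y^n+b^n+g^n\|,$$

where

$$y^n=\frac1{|I_t|}\sum_{i\in I_t}\big(A_i(\theta_t^n)-A_i(\theta_a^n)\big),\qquad g^n=\sigma(\xi_t^n-\xi_a^n),\qquad\|b^n\|\le\frac{2\ell G}M+h\sqrt d.$$

The vector $b^n$ collects the change of clients and the two roundings. The vector $g^n$ is centered and independent of $y^n$, with $\mathbb E\|g^n\|^2\le4\sigma^2d$.

### D.1 Case of smooth losses

We have $\|y^n\|\le B^K\|e^n\|$ and $e^0=0$. Minkowski's inequality gives

$$(\mathbb E\|e^n\|^2)^{1/2}\le\big(2\ell G/M+3\sigma\sqrt d\big)\sum_{j<n}B^{Kj}.$$

Moreover $\|z_{t,i}^n\|\le(1+B^K)\|e^n\|$, and $(1+B^K)\sum_{j<n}B^{Kj}\le2\Lambda$ for $n<N$. Hence

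$$\mathbb E\,\Phi_t^n=O\big(\Lambda^2(\ell^2G^2/M^2+\sigma^2d)\big).$$

Summing with (6) and applying Theorem 2 gives case 1.

### D.2 Case of smooth convex losses

Let $T=\mathrm{id}-\eta\nabla f_i$ with $\eta\le1/\beta$. Co-coercivity of the gradient gives

$$\|Tx-Tx'\|^2\le\|x-x'\|^2-\eta^2\|\nabla f_i(x)-\nabla f_i(x')\|^2.$$

Summing over the $K$ local steps and applying Cauchy–Schwarz yields

$$\|A_i(\theta_t^n)-A_i(\theta_a^n)\|^2\le\|e^n\|^2-\|z_{t,i}^n\|^2/K.$$

By Jensen's inequality, $\|y^n\|^2\le\|e^n\|^2-\Phi_t^n/K\le D^2$. Using $Dh=\sigma^2$ and $\ell\le M$, we obtain

$$\begin{aligned}\mathbb E\|e^{n+1}\|^2&\le\mathbb E\big[\|y^n\|^2+2D\|b^n\|+2\|b^n\|^2+2\|g^n\|^2\big]\\&\le\mathbb E\|e^n\|^2-\mathbb E\,\Phi_t^n/K+O\big(\ell G(G+D)/M+\sigma^2d\big).\end{aligned}$$

Telescoping gives $\sum_n\mathbb E\,\Phi_t^n=O\big(KN(\ell G(G+D)/M+\sigma^2d)\big)$. Summing with (6) and applying Theorem 2 gives case 2. ∎

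## E Fewer Clients, Proof of Theorem 4

We apply the parity construction for Yao's (1990) box problem to acceptance bits instead of updates. Divide the requests into epochs of length $T=\lceil\sqrt{MS}\rceil$. Divide the clients into groups of size at most $g=\lceil\sqrt{M/S}\rceil$, using $\lceil M/g\rceil$ groups. Let $\tau^2=M^2\sigma^2/(8T)$.

At the start of an epoch, activate all present clients. For the first epoch, this is the training. The server stores the sum of the updates, and one update $w$ as an offset. Each client also sends the acceptance bits of $\mathrm{Sample}(\omega_i^0(\theta^0)-w,G,\tau)$, using randomness specific to the client and the epoch. This string has length $\tilde O(Td/M)$. The server stores the XOR of the strings in each group, which takes $\tilde O(Td/g)=\tilde O(Sd)$ bits in all.

When $c$ leaves, the remaining members of its group recompute and resend their strings. The server recovers the string of $c$ and updates the parity. It decodes the string, adds $w$, and subtracts the result from the stored sum.

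By Lemma 1, with a logarithmic $L$, we may treat all decoding errors as independent $\mathcal N(0,\tau^2\mathbf I)$ vectors, at a cost of $\delta/2$ in total variation. Within an epoch, their total variance is at most $M^2\sigma^2/8$. The server divides the sum by $M-t$, adds fresh noise to reach variance $\sigma^2$, adds $\theta^0$, and applies $\Pi$.

The joint law of the resulting noise does not depend on the data or the requests. Finite precision is handled as in Appendix C.3. The average number of activations per request is at most $g+M/T=O(\sqrt{M/S})$. ∎

## F Lower Bound, Proof of Theorem 5

The proof combines the standard device of running many instances from one stored state with a mean-estimation bound in the spirit of Braverman et al. (2016). We use the order-$\infty$ entropy power inequality of Bobkov and Chistyakov (2015). If independent random vectors in $\mathbb R^d$ have bounded densities $\phi_i$, then the density $\phi$ of their sum satisfies

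$$\|\phi\|_\infty^{-2/d}\ge\frac1e\sum_i\|\phi_i\|_\infty^{-2/d}. \tag{7}$$

Rescale so that the cube has side $1$, and hence $G^2=d$. Let $c_0=1/(128\pi e^2)$, so that $M^2\alpha^2\le c_0\ell d/4$. Draw the $x_i$ independently and uniformly from the cube, and let the clients leave in a uniformly random order.

Split the requests into $\lfloor U/\ell\rfloor\ge U/(2\ell)$ consecutive blocks of length $\ell$. Fix a block and condition on the identities of the earlier requests. Let $I$ be the set of clients present at its start, and let $Q$ be the expected number of bits uploaded during it. It suffices to prove $Q>Md/(8k)$, so assume the opposite.

### F.1 Several continuations of one state

Draw disjoint ordered $\ell$-tuples $W_1,\dots,W_k$ uniformly from $I$, and let $W$ be their union. Run $k$ continuations from the same server state, the $j$-th with requests $W_j$. Its last release, multiplied by $|I|-\ell$, is an estimate $\hat y_j$ of $y_j=\sum_{i\in I\setminus W_j}x_i$. By the accuracy assumption,

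$$\mathbb E\sum_j\|\hat y_j-y_j\|^2\le kM^2\alpha^2\le c_0k\ell d/4.$$

Consider one request in one continuation, and condition on the data, the protocol's randomness, and the requests so far. The members of $W$ that are still present form a uniform subset, of size at most $k\ell$, of at least $M/2$ present clients. Over all $k$ continuations, the clients of $W$ thus upload at most $k(2k\ell/M)Q\le k\ell d/4$ bits in expectation.

By Markov's inequality, the following two events hold together with probability at least $1/2$:

- (a) the clients of $W$ upload at most $k\ell d$ bits in total;
- (b) $\sum_j\|\hat y_j-y_j\|^2\le c_0k\ell d$.

Fix the tuples, all the protocol's randomness, and the data outside $W$, so that this remains true over the choice of $(x_i)_{i\in W}$.

### F.2 A fixed state rarely succeeds

For each of the at most $2^s$ server states $z$, let $\mathcal E_z$ be the set of $(x_i)_{i\in W}$ for which the continuations started from $z$ terminate and satisfy (a) and (b). The union of these sets has volume at least $1/2$.

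Once $z$ is fixed, the continuations form a deterministic protocol among the clients of $W$. The inputs that produce a given transcript form a product set $\prod_{i\in W}X_i$, on which the estimates $\hat y_j$ are constant. Transcripts are prefix-free, so at most $2^{k\ell d}$ of them satisfy (a). Those whose product set has volume below $2^{-2k\ell d}$ cover a total volume of at most $2^{-kd}$.

Condition on one of the other product sets, and let $\nu_i$ be the volume of $X_i$. The $x_i$ remain independent, with densities at most $1/\nu_i$. By (7) and the AM–GM inequality, $v_j=\sum_{i\in W_j}x_i$ has density at most

$$(e/\ell)^{d/2}\prod_{i\in W_j}\nu_i^{-1/\ell}.$$

The $v_j$ are independent and $\prod_{i\in W}\nu_i\ge2^{-2k\ell d}$. Their joint density is therefore at most $(16e/\ell)^{kd/2}$.

Each $y_j$ equals a constant plus $\sum_{j'\ne j}v_{j'}$. This linear map has determinant of absolute value $(k-1)^d\ge1$, so the same density bound holds for $(y_1,\dots,y_k)$.

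Event (b) confines this vector to a fixed ball of squared radius $c_0k\ell d$ in $\mathbb R^{kd}$. That ball has volume at most $(2\pi ec_0\ell)^{kd/2}$. Hence (b) has conditional probability at most

$$(32\pi e^2c_0)^{kd/2}=2^{-kd}.$$

Each $\mathcal E_z$ thus has volume at most $2^{1-kd}$. Their union has volume at most $2^{s+1-kd}\le1/4$, a contradiction. ∎
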